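# Concentration of the Sparsity of an Empirical Eigenfunction-Based Ranking Algorithm

Claude

*Autonomous unpublished manuscript*

The truncated empirical eigenfunction algorithm for ranking keeps the eigenfunctions whose empirical eigenvalues reach a threshold, so its sparsity $s$ is random. We ask whether the threshold determines $s$. For every Mercer kernel, distribution, threshold, and sample size, we prove that $s$ lies within $O(D^{3/4})$ of its mean with high confidence, where $D$ is an effective dimension. No eigengap is needed. We also bound the accuracy with which a deterministic threshold can prescribe the sparsity, sharply for sample sizes up to $D^{3/2}$. The proof shows that the spectral distribution of any $d\times d$ sample covariance matrix concentrates in Kolmogorov distance at the rate $(\log d/d)^{1/4}$, uniformly in the sample size and with no assumption on the distribution.

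## 1. Introduction

Learning algorithms based on empirical eigenfunctions are valued for producing short expansions [1, 2]. The ranking algorithm of Xu, Fang, and Wang [1] controls the length $s$ of the expansion through a truncated parameter $\epsilon$, and its learning rates are stated for an $\epsilon$ that gives $s$ a prescribed value [1, Theorem 13]. But $s$ depends on the sample. If many eigenvalues lie near $\epsilon$, they might all cross it together, so that one sample yields a sparse ranking function and the next a dense one. This paper shows that only a vanishing fraction of the effective dimension can behave in this way.

*1.1. The Ranking Algorithm.* Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space $\mathcal H_K$, $K_x=K(\cdot,x)$, and $\kappa^2=\sup_xK(x,x)$. The inputs $\mathbf x=\{x_j\}_{j=1}^m$, $m\ge2$, are drawn independently from a Borel probability measure $\rho_X$. Put $\mu=\int K_x\,d\rho_X$ and $\mu_{\mathbf x}=m^{-1}\sum_jK_{x_j}$. The ranking operator of [3] and its empirical version in [1] can be written as

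$$L_K=\int_X(K_x-\mu)\otimes(K_x-\mu)\,d\rho_X,\qquad L_K^{\mathbf x}=\frac1{m-1}\sum_{j=1}^m(K_{x_j}-\mu_{\mathbf x})\otimes(K_{x_j}-\mu_{\mathbf x}).\tag{1}$$

Denote their eigenvalues, in nonincreasing order, by $\lambda_l$ and $\lambda_l^{\mathbf x}$. The algorithm minimizes the pairwise least squares loss over the span of the eigenfunctions of $L_K^{\mathbf x}$ with eigenvalue at least $\epsilon$. Its *sparsity* is

$$s(\epsilon)=\#\{l:\lambda_l^{\mathbf x}\ge\epsilon\}.\tag{2}$$

*1.2. The Effective Dimension.* Let $T_K=\int K_x\otimes K_x\,d\rho_X\succeq L_K$, and set

$$\mathcal N_\infty(\epsilon)=\operatorname*{ess\,sup}_x\,\langle K_x,(T_K+\epsilon I)^{-1}K_x\rangle_K,\qquad D(\epsilon)=\min\{\operatorname{rank}L_K,\ \mathcal N_\infty(\epsilon)\}.\tag{3}$$

The quantity $\mathcal N_\infty$ is the maximal number of degrees of freedom used in [4, 5]. It is nonincreasing and satisfies $\mathcal N_\infty(\epsilon/2)\le2\mathcal N_\infty(\epsilon)$. It lies between $\mathcal N(\epsilon)=\operatorname{Tr}T_K(T_K+\epsilon I)^{-1}$ and $\kappa^2/\epsilon$, and is comparable to $\mathcal N(\epsilon)$ when, for example, the Mercer eigenfunctions are uniformly bounded.

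Almost surely $s\le\operatorname{rank}L_K$ and $s\le2\operatorname{Tr}L_K^{\mathbf x}(L_K^{\mathbf x}+\epsilon I)^{-1}$, so Jensen's inequality gives $\mathbb Es(\epsilon)\le2D(\epsilon)$. Thus $D$ is the trivial bound for the fluctuations of $s$.

*1.3. The Sparsity Problem.* We ask whether these fluctuations are always $o(D)$. Theorem 10 answers yes:

$$\operatorname{Var}s(\epsilon)\le C\bigl(D(\epsilon)^{3/2}+1\bigr).\tag{4}$$

Throughout, $C$ and $c$ denote positive absolute constants. Theorem 12 uses this result to prescribe the sparsity, and Section 4 gives lower bounds.

Earlier work provides three kinds of information. Perturbation bounds, from [6] to the recent [7], compare empirical and population spectra. A bound $|\lambda_l^{\mathbf x}/\lambda_l-1|\le\theta$, however small $\theta$ is, leaves undecided every index with $\lambda_l$ that close to $\epsilon$. There can be order $D$ such indices, as for wavelet kernels. Local laws such as [8] are very precise, but they assume linear images of vectors with independent coordinates, which kernel features generally are not.

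The closest result is that of Guntuboyina and Leeb [9, Theorem 1(ii)]. It needs no assumption and bounds the fluctuations of an eigenvalue count by $O(\sqrt m)$. This is optimal for $m\asymp D$, but gives nothing for $m\ge D^2$. The bound (4) improves it once $m\gg D^{3/2}$. To our knowledge, no bound $o(D)$ uniform in $m$ and in the distribution was known, even in finite dimensions.

The main step is a small-ball, or Wegner-type, estimate for random signed sums of rank-one matrices. Estimates of this type are known for Gaussian invariant perturbations [10], and our exponent $2/3$ has a counterpart in free probability [11]. We use the classical fact that the inverse of a block tridiagonal matrix has corners of low rank [12]. It yields a discrete analogue of the arc length bound for rational functions [13], which we combine with the noncommutative Khintchine inequality [14] and a capped form of Lewis's position [15]. The grading of the Boolean cube by degree is also central to the recent proof of the asymptotic Gotsman–Linial conjecture [16], although we use no result from it.

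## 2. The Small-Ball Theorem

In this section we bound the number of eigenvalues near zero of a matrix that depends on independent signs.

Let $\sigma$ be uniform on $\Omega=\{-1,1\}^n$, and let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. A matrix-valued function on $\Omega$ is identified with its multiplication operator on vector-valued functions. For operators on such functions we use the normalized Schatten norms $\|A\|_{S_p}^p=2^{-n}\operatorname{Tr}|A|^p$. The symbol $\|\cdot\|_q$ is reserved for $L^q$-norms of random variables.

Let $\Pi_\ell$ be the orthogonal projection onto homogeneous multilinear polynomials of degree $\ell$, and put $(\tau_jf)(\sigma)=f(\sigma^j)$. The degree operator is

$$\mathcal M=\sum_{\ell=0}^n\ell\,\Pi_\ell=\frac12\sum_{j=1}^n(I-\tau_j).\tag{5}$$

We need the trace norm Khintchine inequality of Lust-Piquard and Pisier [14] in its dual form.

**Lemma 1.** *Let $X_j,Y_j$ be complex square matrices with $\sum_jY_jY_j^*\preceq I$ and $\sum_jY_j^*Y_j\preceq I$. For independent uniform signs $\varepsilon_j$, one has*

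$$\Bigl|\sum_j\operatorname{Tr}(Y_j^*X_j)\Bigr|\le C\,\mathbb E\operatorname{Tr}\Bigl|\sum_j\varepsilon_jX_j\Bigr|.$$

The next lemma limits the total oscillation of a resolvent, independently of $n$.

**Lemma 2.** *Let $H(\sigma)=A+\sum_j\sigma_jB_j$ be real symmetric on $E_0\oplus E_1$, with $\dim E_0=d$ and $H_{11}(\sigma)\preceq-I$ for all $\sigma$. For $\eta>0$ put*

$$J=H_{01}H_{11}^{-1},\quad S=H_{00}-JH_{10},\quad R=(S-\mathrm i\eta I)^{-1},\quad\omega=\|H_{11}-A_{11}\|_{S_4}\|J\|_{S_4}.$$

*Then*

$$\|[\mathcal M,R]\|_{S_1}\le\frac{16d}\eta+\frac4{\eta^2}\bigl(\|J\|_{S_2}\,\omega+\omega^2\bigr).\tag{6}$$

*If $E_1=\{0\}$, the second term is absent.*

*Proof.* We have $\mathcal M=\sum_{\ell=0}^{n-1}P_\ell$ with $P_\ell=\sum_{k>\ell}\Pi_k$. Multiplication by $\sigma_j$ changes the degree of a monomial by exactly one. Hence the off-diagonal part of $H$ with respect to $P_\ell$ is $\Pi_{\ell+1}H\Pi_\ell+\Pi_\ell H\Pi_{\ell+1}$. Let $G_\ell$ be its $11$-block.

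Obtain $H'_\ell$ from $H$ by deleting $G_\ell$, and $H''_\ell$ by deleting the whole off-diagonal part. Their common $11$-block is the block diagonal part of $H_{11}$, so it is $\preceq-I$. Define $S'_\ell,S''_\ell,R'_\ell,R''_\ell$ accordingly. Since $R''_\ell$ commutes with $P_\ell$,

$$\|[\mathcal M,R]\|_{S_1}\le2\sum_\ell\|R'_\ell-R''_\ell\|_{S_1}+\frac2{\eta^2}\sum_\ell\|S-S'_\ell\|_{S_1}.\tag{7}$$

The operator $H'_\ell-H''_\ell$ has zero $11$-block and acts only on degrees $\ell$ and $\ell+1$. Its rank is therefore at most $2d\bigl(\binom n\ell+\binom n{\ell+1}\bigr)$. The resolvents $R'_\ell,R''_\ell$ are the $00$-blocks of the inverses of $H'_\ell-\mathrm i\eta(I\oplus0)$ and $H''_\ell-\mathrm i\eta(I\oplus0)$. Their difference obeys the same rank bound and has norm at most $2/\eta$. Thus the first term of (7) is at most $16d/\eta$.

For the second term, the resolvent identity gives

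$$S-S'_\ell=JG_\ell J^*+JG_\ell(H_{11}-G_\ell)^{-1}G_\ell J^*.$$

Write $H_{11}-A_{11}=B+B^*$, where $B$ raises the degree, so that $G_\ell=\Pi_{\ell+1}B+\Pi_\ell B^*$. The operator $B$ is the average over $\theta\in[0,2\pi]$ of $e^{-\mathrm i\theta}e^{\mathrm i\theta\mathcal M}(B+B^*)e^{-\mathrm i\theta\mathcal M}$. Hence $\|B\|_{S_4}\le\|B+B^*\|_{S_4}$, and both $\|BJ^*\|_{S_2}$ and $\|B^*J^*\|_{S_2}$ are at most $\omega$. By the Schwarz inequality and orthogonality of the $\Pi_\ell$,

$$\sum_\ell\|S-S'_\ell\|_{S_1}\le2\sum_\ell\|J\Pi_{\ell+1}\|_{S_2}\|\Pi_{\ell+1}BJ^*\|_{S_2}+\sum_\ell\|G_\ell J^*\|_{S_2}^2\le2\|J\|_{S_2}\omega+2\omega^2.\qquad\square$$

**Definition 3.** Let $D>0$ and $0<\beta\le1$. A family $S(\sigma)$ of real symmetric matrices is *$(D,\beta)$-regular* if the following hold.

(a) There are real vectors $z_j=z_j(\sigma)=z_j(\sigma^j)$ with $S(\sigma)-S(\sigma^j)=\sigma_jz_jz_j^T$.

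(b) There are numbers $b_j\ge0$, independent of $\sigma$, such that for all $\sigma$ and $j$,

$$\sum_jb_j^2\le D,\qquad I\preceq\sum_jb_jz_jz_j^T\preceq5I,\qquad b_j|z_j|^2\le27\beta^2.$$

(c) Outside a set of at most $D/\beta^2$ indices, $|z_j|^2\le27b_j$.

(d) For every $\eta\ge\beta^2$, $\|[\mathcal M,(S-\mathrm i\eta I)^{-1}]\|_{S_1}\le480D/\eta$.

**Theorem 4.** *Let $S$ be $(D,\beta)$-regular and $\eta\ge\beta^2$. Then $\nu=\operatorname{Tr}\eta^2(S^2+\eta^2I)^{-1}$ satisfies*

$$\mathbb E\nu\le CD(\eta^{2/3}+\beta).\tag{8}$$

*Proof.* Put $R=(S-\mathrm i\eta I)^{-1}$ and $X_j=[\tau_j,R]$. Conjugation by the function $\sigma_j$ reverses the sign of $X_j$ and fixes every other $X_k$. By (5) and (d), for every choice of signs,

$$\Bigl\|\sum_j\varepsilon_jX_j\Bigr\|_{S_1}=2\|[\mathcal M,R]\|_{S_1}\le\frac{CD}\eta.\tag{9}$$

We construct test operators for Lemma 1. For given $\sigma$ and $j$, write

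$$z=z_j(\sigma),\qquad a=R(\sigma)z,\qquad a'=R(\sigma^j)z,\qquad w=z^Ta.$$

The resolvents are complex symmetric, so (a) gives

$$(X_jf)(\sigma)=\sigma_j\,a\,a'^Tf(\sigma^j),\qquad a=(1-\sigma_jw)a'.\tag{10}$$

Define $(Y_jf)(\sigma)=y_j(\sigma)f(\sigma^j)$, where

$$y_j(\sigma)=\zeta\sqrt{b_j}\,\eta\,a\,g^T,\qquad g=\begin{cases}a'/|a'|,&|w|\le1,\\ z/|z|,&|w|>1.\end{cases}$$

The phase $\zeta$ is chosen so that $\operatorname{Tr}(y_j^*\sigma_jaa'^T)\ge0$. Terms with $b_j=0$ or $z=0$ are set to zero and omitted below.

The operator $\sum_jY_jY_j^*$ is multiplication by $\eta^2R\bigl(\sum_jb_jz_jz_j^T\bigr)R^*\preceq5I$. Next, $|a|\le2|a'|$ when $|w|\le1$, and always $\eta|a|\le|z|$. In both cases,

$$y_j(\sigma)^*y_j(\sigma)\preceq4b_j\eta^2R(\sigma^j)^*zz^TR(\sigma^j)+b_jzz^T.$$

Since $\sum_jY_j^*Y_j$ is multiplication by $\sum_jy_j(\sigma^j)^*y_j(\sigma^j)$, it is $\preceq25I$. Lemma 1 and (9) now give

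$$\mathbb E\sum_j\sqrt{b_j}\,\eta\,|a|^2\,|a'^T\bar g|\le\frac{CD}\eta.\tag{11}$$

Let $p_j=b_j\eta^2|a|^2$, so that $\nu\le\sum_jp_j$ by (b). We estimate the summands of (11) in two cases.

*Case 1* ($|w|\le1$). Here $|a'^T\bar g|=|a'|\ge|a|/2$, so the summand is at least $p_j^{3/2}/(2b_j\eta^2)$. By Hölder's inequality,

$$\mathbb E\sum_{|w|\le1}p_j\le\Bigl(\mathbb E\sum_{|w|\le1}\frac{p_j^{3/2}}{b_j}\Bigr)^{2/3}\Bigl(\sum_jb_j^2\Bigr)^{1/3}\le CD\eta^{2/3}.$$

*Case 2* ($|w|>1$). By (10), $|a'^Tz|=|w|/|1-\sigma_jw|\ge1/2$. The summand is at least $p_j/(2\eta\sqrt{b_j}\,|z|)\ge p_j/(11\eta\beta)$. Hence $\mathbb E\sum_{|w|>1}p_j\le CD\beta$.

Adding the two cases proves (8). $\square$

## 3. The Sparsity Analysis

To pass from the small-ball theorem to concentration, we use the following moment inequality [17, Theorem 2].

**Lemma 5.** *Let $Z$ be a function of independent variables $\xi_1,\dots,\xi_n$, and let $Z_j$ be its value when $\xi_j$ is replaced by an independent copy. Put $V=\sum_j\mathbb E[(Z-Z_j)^2\mid\xi_1,\dots,\xi_n]$. For $q\ge2$, one has $\|Z-\mathbb EZ\|_q\le C\sqrt q\,\|\sqrt V\|_q$.*

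**Lemma 6.** *Let $F$ be the number of nonnegative eigenvalues of a $(D,\beta)$-regular family $S$. For $q\ge2$, one has*

$$\|F-\mathbb EF\|_q\le C(D\beta+q\beta^{-3}),\qquad\mathbb E\dim\ker S\le CD\beta.\tag{12}$$

*Proof.* Take $\eta=\beta^{3/2}$. Theorem 4 gives $\mathbb E\nu\le CD\beta$, which proves the second bound. Let

$$\varphi(x)=\frac2\pi\int_{-\infty}^x\frac{dy}{(1+y^2)^2},\qquad\Theta=\operatorname{Tr}\varphi(S/\eta).$$

Since $|\mathbf 1_{x\ge0}-\varphi(x)|\le(1+x^2)^{-1}$, we have $|F-\Theta|\le\nu$.

Both $\Theta$ and $\nu$ have the form $Z=\operatorname{Tr}h(S/\eta)$ with $|h'(x)|\le(1+x^2)^{-1}$. With $w_j=z_j^TRz_j$,

$$\Bigl|\frac d{dt}\operatorname{Tr}h\Bigl(\frac{S+tz_jz_j^T}\eta\Bigr)\Bigr|\le\operatorname{Im}z_j^T(S+tz_jz_j^T-\mathrm i\eta I)^{-1}z_j=\operatorname{Im}\frac{w_j}{1+tw_j}.$$

The right side has integral at most $\pi$ over $\mathbb R$. It is at most $2|w_j|$ when $|t|\le1$ and $|w_j|\le1/2$. Therefore $|Z(\sigma)-Z(\sigma^j)|\le\pi\min\{1,2|w_j|\}$.

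Outside the exceptional set in (c), $|w_j|^2\le27b_j|Rz_j|^2$. It follows from (b) that $V\le C(D/\beta^2+\nu/\eta^2)$.

Put $\Lambda=D\beta+q\beta^{-3}$, so that $\sqrt{qD}/\beta\le\Lambda$ and $q/\eta^2\le\Lambda$. Lemma 5 yields

$$\|Z-\mathbb EZ\|_q\le C\Lambda+C\sqrt{\Lambda\|\nu\|_q}.$$

Taking $Z=\nu$ gives $\|\nu\|_q\le C\Lambda$. Taking $Z=\Theta$ then proves the first bound. $\square$

For vectors $\xi_1,\dots,\xi_n$ in a real Hilbert space, let

$$F(\sigma)=\#\Bigl\{\text{eigenvalues}\ge1\text{ of }\sum_{j:\sigma_j=1}\xi_j\otimes\xi_j\Bigr\}.\tag{13}$$

Equivalently, $F$ counts the nonnegative eigenvalues of $\sum_j(1+\sigma_j)\xi_j\otimes\xi_j-2I$. This count is invariant under congruence. The next two lemmas use that freedom to produce regular families.

**Lemma 7.** *Let $\xi_j\in\mathbb R^d$ be arbitrary and $0<\beta\le1$. After adjoining finitely many signs on which it does not depend, $F$ is the number of nonnegative eigenvalues of a $(d,\beta)$-regular family.*

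*Proof.* Adding a small positive multiple of $I$, we may take $F$ to count the positive eigenvalues of $H(\sigma)=A+\sum_j\sigma_j\xi_j\xi_j^T$, where every $H(\sigma)$ is invertible. Adjoin $\lceil2/\beta^2\rceil$ copies of each vector $\gamma e_k$, $1\le k\le d$, with new signs. For small $\gamma>0$ the count is unchanged.

For positive definite $Q$, define

$$\Phi(Q)=\sum_j\psi(\xi_j^TQ\xi_j)-\log\det Q,\qquad\psi(r)=\int_0^r\min\{t,\beta^2/t\}\,dt.$$

Since $\psi(r)\ge\beta^2\log^+(r/\beta)$, the adjoined vectors and Hadamard's inequality give

$$\Phi(Q)\ge\sum_{k=1}^d\bigl(2\log^+(\gamma^2Q_{kk}/\beta)-\log Q_{kk}\bigr).$$

Thus $Q$ is bounded on each sublevel set of $\Phi$. Its determinant is bounded away from zero there because $\psi\ge0$. So $\Phi$ has a minimizer $Q$.

Put $v_j=Q^{1/2}\xi_j$ and $b_j=\psi'(|v_j|^2)\le|v_j|^2$. The first-order condition and its trace read

$$\sum_jb_jv_jv_j^T=I,\qquad\sum_jb_j|v_j|^2=\sum_j\min\{|v_j|^4,\beta^2\}=d.$$

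Hence $\sum_jb_j^2\le d$, and $b_j=|v_j|^2$ for all but at most $d/\beta^2$ indices. The family $S=Q^{1/2}HQ^{1/2}$ satisfies (a)–(c) with $z_j=\sqrt2\,v_j$. Condition (d) follows from Lemma 2 with $E_1=\{0\}$. $\square$

**Lemma 8.** *Put $\Sigma=\sum_j\xi_j\otimes\xi_j$, and suppose that $\langle\xi_j,(\Sigma+I)^{-1}\xi_j\rangle\le\beta^2$ for all $j$, where $0<\beta\le1$. Let $D=n\beta^2$. Then $F$ is the number of nonnegative eigenvalues of a family $S$ that is $(D,\beta')$-regular for every $\beta'\in[\beta,1]$. The multiplicity of the eigenvalue $1$ in (13) is $\dim\ker S$.*

*Proof.* Work in the span of the $\xi_j$. Let $E_0$ be the spectral subspace of $\Sigma$ for eigenvalues above $1/2$, and let $E_1$ be its orthogonal complement. Then $d=\dim E_0\le3\operatorname{Tr}\Sigma(\Sigma+I)^{-1}\le3D$.

Apply the congruence $(\beta\Sigma|_{E_0})^{-1/2}\oplus I$ to $\sum_j(1+\sigma_j)\xi_j\xi_j^T-2I$. Call the result $H(\sigma)=A+\sum_j\sigma_jv_jv_j^T$, and write $v_j=(u_j,t_j)$. Then

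$$\beta\sum_ju_ju_j^T=I,\quad\sum_ju_jt_j^T=0,\quad\sum_jt_jt_j^T\preceq\tfrac12I,\quad\beta|u_j|^2+2|t_j|^2\le3\beta^2.\tag{14}$$

In particular, $-2I\preceq H_{11}\preceq-I$ and $\|J\|\le\|H_{01}\|\le(2\beta)^{-1/2}$. The Schur complement $S$ of Lemma 2 has as many positive eigenvalues, and as many zero eigenvalues, as $H$.

Put $\tilde u_j=u_j-Jt_j$. Block elimination and the Sherman–Morrison formula give

$$S(\sigma)-S(\sigma^j)=\frac{2\sigma_j}{1-2\sigma_jt_j^TH_{11}^{-1}t_j}\,\tilde u_j\tilde u_j^T.$$

The denominator equals $1$ or is an eigenvalue of $H_{11}(\sigma)^{-1}H_{11}(\sigma^j)$, so it lies in $[1/2,2]$. Also, by (14),

$$I\preceq\beta\sum_j\tilde u_j\tilde u_j^T=I+\beta J\Bigl(\sum_jt_jt_j^T\Bigr)J^T\preceq\tfrac54I,\qquad|\tilde u_j|\le\tfrac32\sqrt{3\beta}.$$

This proves (a)–(c) with $b_j=\beta$ and no exceptional indices.

For (d), let $\hat v_j=(\sqrt\beta\,u_j,t_j)$ and $\Gamma=\sum_j\sigma_j\hat v_j\hat v_j^T$. By (14), the matrix $\mathbb E\Gamma^2=\sum_j|\hat v_j|^2\hat v_j\hat v_j^T$ has norm at most $3\beta^2$ and trace at most $9\beta^2D$. Expanding over the three pairings of four signs gives

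$$\mathbb E\operatorname{Tr}\Gamma^4\le3\operatorname{Tr}(\mathbb E\Gamma^2)^2\le81\beta^4D.$$

Both $\sqrt\beta H_{01}$ and $H_{11}-A_{11}$ are blocks of $\Gamma$. Hence $\|J\|_{S_2}\le3\sqrt{\beta D}$ and $\omega\le9\beta^{3/2}\sqrt D$. The right side of (6) is at most $48D/\eta+432\beta^2D/\eta^2$, which proves (d). $\square$

We now pass from random signs to random samples.

**Lemma 9.** *Let $n=2m$, and let $\xi_1,\dots,\xi_n$ be independent and identically distributed, independently of $\sigma$. Let $\tilde s$ be the number of eigenvalues $\ge1$ of $\sum_{j\le m}\xi_j\otimes\xi_j$. Then, for $q\ge2$,*

$$\|\tilde s-\mathbb E\tilde s\|_q+|\mathbb E\tilde s-\mathbb EF|\le6\|F-\mathbb E_\sigma F\|_q.\tag{15}$$

*Proof.* Fix the vectors and put $\bar F=\mathbb E_\sigma F$. Since $F$ is nondecreasing in each sign, the conditional mean of $(F-\bar F)_+^q$ given the number of plus signs is nondecreasing in that number. That of $(F-\bar F)_-^q$ is nonincreasing. There are at least $m$ plus signs with probability at least $1/2$, and likewise at most $m$. So the conditional mean of $|F-\bar F|^q$ given exactly $m$ plus signs is at most twice its unconditional mean.

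Now average over the vectors. Since $\bar F$ is a symmetric function of them, exchangeability gives $\|\tilde s-\bar F\|_q\le2\|F-\bar F\|_q$. The same bound holds for the independent copy $\tilde s'$ formed from the last $m$ vectors. Finally, $\|\tilde s-\mathbb E\tilde s\|_q\le\|\tilde s-\tilde s'\|_q$. $\square$

With these lemmas we can prove the main result.

**Theorem 10.** *Let $m\ge2$, $\epsilon>0$, and $D=D(\epsilon)$. For every $q\ge2$,*

$$\|s(\epsilon)-\mathbb Es(\epsilon)\|_q\le C\bigl(D^{3/4}q^{1/4}+q\bigr).\tag{16}$$

*In particular (4) holds, and for any $0<\delta<1$, with confidence $1-\delta$,*

$$|s(\epsilon)-\mathbb Es(\epsilon)|\le C\Bigl(D^{3/4}\log^{1/4}\frac2\delta+\log\frac2\delta\Bigr).\tag{17}$$

*Proof.* Draw $n=2m$ inputs. For a fixed $f_0\in\mathcal H_K$, put $\xi_j=(K_{x_j}-f_0)/\sqrt{(m-1)\epsilon}$. By (1), $\sum_{j\le m}\xi_j\otimes\xi_j$ exceeds $L_K^{\mathbf x}/\epsilon$ by a positive operator of rank at most one. Thus $s\le\tilde s\le s+1$, and by Lemma 9 it suffices to bound $\|F-\mathbb E_\sigma F\|_q$. We may assume $D>0$, and we prove the bound separately for the two quantities in (3).

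*The rank bound.* Suppose $d=\operatorname{rank}L_K<\infty$, and take $f_0=\mu$. The $\xi_j$ lie almost surely in the range of $L_K$. Lemmas 6 and 7, with $\beta=\min\{1,(q/d)^{1/4}\}$, give the bound $C(d^{3/4}q^{1/4}+q)$.

*The bound by $\mathcal N_\infty$.* Take $f_0=0$, and put

$$\beta^2=\frac{2\mathcal N_\infty(\epsilon)}{m-1},\qquad D'=n\beta^2\le8\mathcal N_\infty(\epsilon),\qquad\beta'=\min\{1,(q/D')^{1/4}\}.$$

It is enough to obtain the bound $C\Lambda$, where $\Lambda=D'\beta'+q\beta'^{-3}$.

Changing one sign changes $F$ by at most one. If $\beta>\beta'$, Lemma 5 therefore gives the bound $C\sqrt{qn}\le C\sqrt{qD'}/\beta'\le C\Lambda$.

For the remaining case we make a construction that is valid whenever $\beta\le1$. Let

$$W=(\mathbb E\Sigma+I)^{-1/2},\qquad\Delta=W(\Sigma-\mathbb E\Sigma)W.$$

Since $\mathbb E\Sigma\succeq T_K/\epsilon$, we have $\|W\xi_j\|_K^2\le\beta^2/2$. Let $r$ be the number of eigenvalues of $\Delta$ below $-1/2$, and put $Z=\operatorname{Tr}(-\Delta-I/4)_+$. Then $r\le4Z$ and

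$$\mathbb EZ\le\mathbb E\|\Delta\|_{\rm HS}^2\le n\beta^4/4.$$

The function $Z$ is $1$-Lipschitz in $\Delta$ for the trace norm, so replacing one input changes it by at most $\beta^2$. Lemma 5 gives

$$\mathbb Er\le D'\beta^2,\qquad\|r\|_q\le C\bigl(D'\beta^2+\beta\sqrt{qD'}\bigr)\le C(D'\beta^2+q).\tag{18}$$

Let $E$ be the image under $W$ of the spectral subspace $\{\Delta\ge-1/2\}$. It has codimension $r$, and $\Sigma+I\succeq\frac12(\mathbb E\Sigma+I)$ as quadratic forms on $E$. Hence

$$\langle\xi_j,f\rangle_K^2\le\beta^2\langle(\Sigma+I)f,f\rangle_K\qquad(f\in E).$$

The orthogonal projections of the $\xi_j$ onto $E$ therefore satisfy the hypothesis of Lemma 8. By the minimax principle, their count $F_E$ obeys $F_E\le F\le F_E+r$. If $\beta\le\beta'$, Lemma 6 with parameter $\beta'$ and (18) give the bound $C\Lambda$.

This proves (16). Markov's inequality with $q=\max\{2,\log(1/\delta)\}$ gives (17). $\square$

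The rank bound used no property of the distribution of the vectors. It thus gives a general statement about random matrices.

**Corollary 11.** *Let $\xi_1,\dots,\xi_m$ be independent samples from any distribution on $\mathbb R^d$. Let $G(t)$ be the fraction of eigenvalues of $m^{-1}\sum_j\xi_j\xi_j^T$ that are at most $t$. For any $0<\delta<1$, with confidence $1-\delta$,*

$$\sup_{t\in\mathbb R}|G(t)-\mathbb EG(t)|\le C\Bigl(\frac{\log(2d/\delta)}d\Bigr)^{1/4}.\tag{19}$$

*Proof.* After rescaling, Lemmas 6, 7, and 9 bound $\|G(t-)-\mathbb EG(t-)\|_q$ by $C(q/d)^{1/4}$ for $t>0$ and $2\le q\le d$. The bound is trivial for $t\le0$ or $q>d$, and it passes to $G(t)$ by taking limits.

Apply Markov's inequality, with $q=\max\{2,\log(2d/\delta)\}$, to $G(t_k)$ and $G(t_k-)$ at the quantiles $t_k=\inf\{t:\mathbb EG(t)\ge k/d\}$, $1\le k<d$. By monotonicity, the supremum in (19) exceeds the largest of these deviations by at most $1/d$. $\square$

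Concentration alone does not allow us to prescribe the sparsity, because $\mathbb Es(\epsilon)$ can jump. The small-ball theorem also controls these jumps.

**Theorem 12.** *Let $k\ge1$ satisfy $\lambda_{2k}>0$, and put $D=\mathcal N_\infty(\lambda_{2k})$. For every $m\ge2$ there is a deterministic $\epsilon>0$ such that, for any $0<\delta<1$, with confidence $1-\delta$,*

$$|s(\epsilon)-k|\le C\Bigl(\frac{D^{3/2}}{\sqrt m}+D^{3/4}\log^{1/4}\frac2\delta+\log\frac2\delta\Bigr).\tag{20}$$

*Proof.* Note that $D\ge\mathcal N(\lambda_{2k})\ge k$. If $m<16D$, choose $\epsilon>2\kappa^2$. Then $s=0$ and $k\le4D^{3/2}/\sqrt m$.

Suppose $m\ge16D$. Let $\tilde s(t)$ and $F_t$ be the counts in the proof of Theorem 10, with $f_0=0$ and threshold $t$. Let $P$ project onto the first $2k$ eigenfunctions of $T_K$, whose eigenvalues are at least $\lambda_{2k}$. The vectors $h_j=T_K^{-1/2}PK_{x_j}$ satisfy $\mathbb E\,h_j\otimes h_j=P$ and $\|h_j\|_K^2\le2D$. Thus

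$$\mathbb E\Bigl\|\frac1m\sum_{j\le m}h_j\otimes h_j-P\Bigr\|_{\rm HS}^2\le\frac{4kD}m\le\frac k4.$$

On average, at most $k$ of the $2k$ eigenvalues of this empirical operator on the range of $P$ lie below $1/2$. The minimax principle gives $\mathbb E\tilde s(\lambda_{2k}/2)\ge k$.

Take $\epsilon=\sup\{t:\mathbb E\tilde s(t)\ge k\}$. Then $\epsilon\ge\lambda_{2k}/2$, so $\mathcal N_\infty(\epsilon)\le2D$, and

$$\mathbb E\tilde s(\epsilon+)\le k\le\mathbb E\tilde s(\epsilon).$$

By (15) and the proof of Theorem 10, $|\mathbb E\tilde s(t)-\mathbb EF_t|\le CD^{3/4}$ for all $t\ge\epsilon$.

At $t=\epsilon$ we have $\beta\le1$, so the subspace $E$ of that proof is available. The difference $F_\epsilon-F_{\epsilon+}$ is the multiplicity of the eigenvalue $1$ in (13). It is at most $r+\dim\ker S$, where $S$ is the family that Lemma 8 associates with the projected vectors. By (12) and (18), its mean is at most $CD'\beta\le CD^{3/2}/\sqrt m$. Therefore

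$$|\mathbb E\tilde s(\epsilon)-k|\le C\bigl(D^{3/2}/\sqrt m+D^{3/4}\bigr).$$

Together with $s\le\tilde s\le s+1$ and (17), this proves (20). $\square$

As an illustration, consider polynomial decay with two exponents, as in [1].

**Corollary 13.** *Suppose that $\lambda_l\ge D_1l^{-\alpha_1}$ and $\mathcal N_\infty(\epsilon)\le D_2\epsilon^{-1/\alpha_2}$ for positive constants $D_1,D_2,\alpha_1,\alpha_2$, where $a=\alpha_1/\alpha_2<4/3$. If $k=k(m)\to\infty$ and $k^{3a-2}=o(m)$, there are deterministic $\epsilon_m$ with $s(\epsilon_m)/k\to1$ in probability. For $a=1$, the relative error is $O(k^{-1/4}+\sqrt{k/m})$ in probability.*

*Proof.* Apply Theorem 12 with $D=O(k^a)$. $\square$

The hypothesis on $\mathcal N_\infty$ holds, for example, if $\lambda_l=O(l^{-\alpha_2})$ with $\alpha_2>1$ and the Mercer eigenfunctions are uniformly bounded. Multiplicities of order $k$ are allowed.

## 4. The Lower Bounds

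The first example tests the exponents in Theorems 10 and 12. In both examples, $\tilde s$ is defined with $f_0=0$.

**Theorem 14.** *Let $\rho_X$ be uniform on $X=\{1,\dots,d\}$ and $K(x,x')=\mathbf 1_{x=x'}$, where $d$ is a large multiple of $4$. Then $\lambda_1=\dots=\lambda_{d-1}=1/d$ and $D(1/d)=\mathcal N_\infty(1/d)=d/2$, and the following hold.*

*(i) For all sufficiently large $m$, the sparsity $s=s(1/d)$ satisfies $\operatorname{Var}s\ge cd$ and $\operatorname{Prob}\{s-\mathbb Es\ge d/5\}\ge e^{-Cd}$.*

*(ii) If $m\le d^{3/2}$ is a multiple of $d$, there is an integer $1\le k<d/2$ such that $\mathbb E|s(\epsilon)-k|\ge cd^{3/2}/\sqrt m$ for every $\epsilon>0$.*

*Proof.* Here $T_K=I/d$, and $\tilde s(\epsilon)$ counts the points sampled at least $(m-1)\epsilon$ times.

(i) By the central limit theorem, $\tilde s(1/d)$ converges in law to $Z=\#\{j:g_j>\bar g\}$. Here $g_1,\dots,g_d$ are independent standard Gaussians with average $\bar g$. We have $\mathbb EZ=d/2$, and the bivariate Gaussian orthant formula gives

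$$\operatorname{Var}Z=\frac d4-\frac{d(d-1)}{2\pi}\arcsin\frac1{d-1}\sim\Bigl(\frac14-\frac1{2\pi}\Bigr)d.$$

With probability at least $e^{-Cd}$, the first $3d/4$ Gaussians lie in $[0,1]$ and the others in $[-5,-4]$. On that event $Z\ge3d/4$. Both claims follow from $|s-\tilde s|\le1$.

(ii) Write $m=Ld$, and let $B$ be binomial with parameters $m$ and $1/d$. Its median is $L$, and Stirling's formula gives $\operatorname{Prob}\{B=L+1\}\ge c/\sqrt L$. The function $\mathbb E\tilde s(\epsilon)$ omits the open interval

$$\bigl(d\operatorname{Prob}\{B\ge L+2\},\ d\operatorname{Prob}\{B\ge L+1\}\bigr)\subset(0,d/2).$$

Its length is at least $cd/\sqrt L\ge cd^{3/4}$. Take for $k$ an integer nearest to its midpoint. $\square$

The second example shows that $D$ cannot be replaced in Theorem 10 by the expected sparsity. The algorithm really can keep either nothing or many eigenfunctions.

**Theorem 15.** *For every $k\ge2$ there are $K$, $\rho_X$, $m$, and $\epsilon$ such that*

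$$\mathbb Es\le k,\qquad\operatorname{Prob}\{s=0\}\ge0.4,\qquad\operatorname{Prob}\{s\ge k-1\}\ge0.4.$$

*Proof.* Let $m=2r$ and $X=\{0,1,\dots,N\}$. Put mass $1/2$ at $0$ and spread the rest uniformly. Let $[V\ U]$ be the $N\times(r+k)$ Vandermonde matrix with nodes $1,\dots,N$, where $V$ consists of the first $r$ columns. Put $M=\gamma UU^T-VV^T$.

For small $\gamma>0$, every principal submatrix $M_I$ has at least $\min\{|I|,r\}$ negative eigenvalues and at most $k$ positive ones. On $\ker V_I^T$, its quadratic form is nonnegative and has rank $\min\{|I|,r+k\}-\min\{|I|,r\}$. So $M_I$ has exactly $\min\{k,(|I|-r)_+\}$ positive eigenvalues.

Set $K(0,\cdot)=0$ and $K(x,x')=\mathbf 1_{x=x'}+\gamma'M_{xx'}$ for $x,x'\ge1$. For small $\gamma'>0$ this is a Mercer kernel. Take $(m-1)\epsilon$ slightly larger than $1$. If no nonzero point is sampled twice, then

$$\tilde s=\min\{k,(B-r)_+\},$$

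where $B$, the number of nonzero inputs, is binomial with parameters $2r$ and $1/2$. The probabilities of $B\le r$ and of $B\ge r+k$ both tend to $1/2$ as $r\to\infty$. Choose $r$ large, and then $N$ so large that a repetition has probability at most $1/(100m)$. Since $\tilde s\le m$ and $s\le\tilde s\le s+1$, the three claims follow. $\square$

*Remark 16.* Theorem 10 gives $\operatorname{Prob}\{|s-\mathbb Es|\ge\theta D\}\le2e^{-c\theta^4D}$ for $0<\theta\le1$. By Theorem 14(i), the linear dependence on $D$ in this exponent is optimal. By Theorem 14(ii), the bound (20) has the optimal order for $D\lesssim m\lesssim D^{3/2}$.

*Remark 17.* We have not determined the exact order of the worst-case variance, which lies between $D$ and $D^{3/2}$. We also do not know whether $\mathcal N_\infty(\epsilon)$ can be replaced by $\mathcal N(\epsilon)$ for kernels of infinite rank.
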